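# On Optimal Resampling Times and the Gain from Adaptation in Mixing Sequential Monte Carlo Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the effective sample size (ESS) rule with all other ways of choosing the resampling times of an $N$-particle algorithm. The models have uniformly bounded potential ratios and uniformly mixing, non-degenerate transitions. For a threshold $K\ge N^\theta$, the ESS rule has mean square error $O(1/K)$. We prove that it resamples at most $(1+\varepsilon)(R+1)$ times on average, where $R$ is the mean number of resampling steps of any rule with error below $c/K$ at all times. The constant $c>0$ does not depend on $N$ or on the horizon. For ergodic models, we then find the exact error exponents attainable with one resampling step per $\ell\log N$ units of time, both for adaptive rules and for deterministic schedules. They agree up to a critical value of $\ell$, and both vanish once $\ell$ reaches the inverse relative entropy rate. In between, the ESS rule beats every deterministic schedule by a power of $N$, and the ratio of the exponents tends to two at the upper end. The same exponents determine the horizons over which normalizing constants are estimated consistently.

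**Key-words:** Sequential Monte Carlo methods, adaptive resampling, effective sample size, Feynman-Kac formulae, relative entropy, random energy model.

## 1 Introduction

A sequential Monte Carlo algorithm must resample to remain accurate, but each resampling step destroys ancestral lines and forces all the particles to communicate. The usual compromise, due to Liu and Chen [12], is to resample only when the effective sample size falls below a threshold.

Del Moral, Doucet and Jasra [5] justified this practice by a coupling argument. For almost every threshold proportional to the number $N$ of particles, and over a fixed number of excursions, the adaptive algorithm coincides with a deterministically scheduled one outside an event of exponentially small probability. Their theorem covers several criteria and does not rank them. It leaves two questions open. Could another criterion reach the same accuracy with fewer resampling steps? And does observing the particles ever achieve more than a well-chosen deterministic schedule?

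We answer both questions under uniform mixing conditions of the kind used in [5] for time-uniform estimates, together with a non-degeneracy condition on the transitions.

First, the ESS rule is nearly optimal among all rules, including those that know the whole model in advance. For polynomially small errors, it matches their mean number of resampling steps up to a factor $1+\varepsilon$ and one extra step, and loses only a constant factor in the error. No stationarity is needed.

Second, adaptation can improve the rate of convergence. For ergodic models we compute the exact trade-off between the error exponent and the resampling frequency. When resampling is frequent, adaptive and deterministic algorithms have the same exponent. When it is rarer, a deterministic schedule is dominated by the exceptional excursions in which one particle acquires a large weight. The ESS rule interrupts these excursions and has a strictly better exponent. This happens for thresholds $N^\theta$ with $\theta<1$, so it does not conflict with [5].

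Earlier work on adaptive resampling includes limit theorems [5, 8], stability in high dimensions [2], and the analysis of annealed samplers [14]. The closest is that of Whiteley, Lee and Heine [15], who showed that controlling the ESS gives time-uniform error bounds; see also [11]. Our upper bound on the error is of their type. To our knowledge, the comparison with all other rules and the separation from all deterministic schedules are new.

For a single excursion with equal initial weights, our exponents are familiar. They occur in the random energy model [6], for sums of random exponentials [1], and in soft covering [13, 16]. The relative entropy threshold for importance sampling is due to Chatterjee and Diaconis [3]. The main new estimate here is Proposition 4.3. It bounds the ESS at the end of an excursion for *arbitrary* initial weights, losing only a constant factor when the threshold is polynomial in $N$. Its proof measures sums of independent variables by truncated moments, a classical idea (see [10]).

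### 1.1 Structure of the Article

Section 2 presents the models and the results. Section 3 studies the weight of one excursion, and section 4 studies the ESS of $N$ excursions. The optimality theorems are proved in section 5, and the exponents are computed in section 6. Three technical proofs are given in the appendix.

## 2 The Main Results

### 2.1 Feynman-Kac models

Let $(X_t)_{t\ge0}$ be a Markov chain on standard Borel spaces $E_t$, with initial law $\eta_0$ and transitions $M_t$. Let $G_t:E_t\to(0,\infty)$, $t\geq 1$, be potential functions. We set
$$W_{s,t}=\prod_{s<k\le t}G_k(X_k),\qquad Z_t=\mathbb E(W_{0,t}).$$
The prediction and updated measures are defined by $\widehat\eta_0=\eta_0$ and
$$\eta_t=\widehat\eta_{t-1}M_t,\qquad \widehat\eta_t=\Psi_t(\eta_t),\qquad \Psi_t(\mu)(f):=\mu(G_tf)/\mu(G_t).$$

Throughout the article we assume that there are $q>1$ and $\delta\in(0,1/2]$ such that, for all $t\geq1$:

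- **(G)** $G_t(x)\le q\,G_t(y)$ for all $x,y$.
- **(M)** $M_t(x,\cdot)\ge\delta\,M_t(y,\cdot)$ for all $x,y$.
- **(S)** Some measurable set $A_t$ satisfies $\delta\le M_t(x,A_t)\le1-\delta$ for all $x$.

For atomless transitions, (S) follows from (M) after halving $\delta$. The letters $c,C$ denote positive constants that depend only on $(q,\delta)$ and may change from line to line.

### 2.2 Adaptive sequential Monte Carlo

For $y\in(0,\infty)^N$, put $\mathrm{ESS}(y)=(\sum_iy^i)^2/\sum_i(y^i)^2$. The algorithm starts from $N$ independent draws from $\eta_0$, with weights $w_0^i=1/N$. Step $t\ge1$ has three stages.

1. The particles move independently according to $M_t$. We set $\eta_t^N=\sum_iw^i_{t-1}\delta_{X^i_t}$.
2. The normalized weights $\widetilde w_t^i\propto w_{t-1}^iG_t(X_t^i)$ are computed.
3. Either the particles are resampled multinomially and $w_t^i=1/N$, or they are kept and $w_t=\widetilde w_t$.

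A *rule* $\rho$ is any way of making the decision in stage 3. It may use the entire model, the horizon, the history of the particles and independent randomness. A *schedule* is a rule whose resampling times are deterministic. These times may depend on the model, and hence on the observations in a filtering problem. The *ESS rule* $\rho_K$ resamples when $\mathrm{ESS}(\widetilde w_t)<K$.

We write $R_T(\rho)$ for the expected number of resampling times in $\{1,\dots,T\}$. The error of the rule is
$$\mathcal E_T(\rho)=\max_{1\le t\le T+1}\ \sup_{\mathrm{osc}(f)\le1}\mathbb E\left([\eta_t^N-\eta_t](f)^2\right),$$
where $\mathrm{osc}(f)=\sup f-\inf f$. The estimate of $Z_T$ is $Z_T^N=\prod_{t=1}^T\eta_t^N(G_t)$.

### 2.3 Some functional criteria

Let $\mathbb P_{s,x}$ and $\mathbb P_s$ be the laws of $(X_k)_{k>s}$ when $X_s=x$ and when $X_s\sim\widehat\eta_s$. Condition (M) gives
$$\delta\,\mathbb P_s\le\mathbb P_{s,x}\le\delta^{-1}\mathbb P_s. \tag{2.1}$$
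To an interval $(s,t]$ we attach
$$D_{s,t}=\frac{W_{s,t}}{\mathbb E_s(W_{s,t})},\qquad \psi_{s,t}(p)=\log\mathbb E_s(D_{s,t}^p),\qquad V_{s,t}=\sum_{s<k\le t}v_k,$$
where $v_k=\mathrm{Var}_{\eta_k}(\log G_k)\le(\log q)^2$.

Let $\varphi(y)=y^2$ on $[0,1]$ and $\varphi(y)=2y-1$ on $[1,\infty)$. This function is convex. The ratio $\varphi(y)/y$ is non-decreasing, the ratio $\varphi(y)/y^2$ is non-increasing, and $y\wedge y^2\le\varphi(y)\le2(y\wedge y^2)$. We set
$$H_{s,t}(b)=\mathbb E_s\left(\varphi(bD_{s,t})\right).$$
For $K\geq1$ we have
$$N H_{s,t}(\sqrt K/N)\ \le\ KN H_{s,t}(1/N)\ \le\ \frac KN\,\mathbb E_s(D_{s,t}^2).$$
The reference algorithm of [5] resamples when the right-hand quantity reaches one. We shall see that the middle quantity governs schedules and the left-hand quantity governs adaptive rules.

### 2.4 Statement of the results

#### 2.4.1 Optimality theorems

**Theorem 2.1** *Assume (G), (M) and (S). For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $(q,\delta,\varepsilon)$, such that the following holds for all $T\ge1$ and $2\le K\le N$. We have $\mathcal E_T(\rho_K)\le C/K$. If $\rho$ is any rule with*
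$$\mathcal E_T(\rho)\le\frac1{C_\varepsilon K}\,\frac{\log K}{\log N}, \tag{2.2}$$
*then*
$$R_T(\rho_K)\le(1+\varepsilon)\,(R_T(\rho)+1).$$
*Under (2.2) there is also a schedule $\sigma$ with $R_T(\sigma)\le(1+\varepsilon)R_T(\rho)$ and $\mathcal E_T(\sigma)\le C/\sqrt K$.*

For $K\ge N^\theta$, the ratio of logarithms in (2.2) is at least $\theta$. The last assertion says that adaptation can essentially at most square the error.

No rule satisfies (2.2) when $K$ is too close to $N$. The customary threshold $N/2$ is covered by the next result, which shows that it is optimal up to constants among rules with error $O(1/N)$.

**Theorem 2.2** *Assume (G), (M) and (S). For all $T$ we have $\mathcal E_T(\rho_{N/2})\le C/N$ and $R_T(\rho_{N/2})\le C(1+V_{0,T})$. If $N\ge C$ and $2\le r\le\sqrt N$, then every rule with $\mathcal E_T(\rho)\le r/N$ satisfies*
$$R_T(\rho)\ge c\,V_{0,T}/\log r-1.$$

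#### 2.4.2 The gain from adaptation

To obtain exact exponents we add an ergodicity condition.

**(E)** There is a function $\psi$ on $[0,2]$, with $\psi(2)>0$, such that
$$\lim_{L\to\infty}\limsup_{T\to\infty}\frac1T\sum_{s<T}\Delta_{s,L}=0,\qquad \Delta_{s,L}:=\sup_{0\le p\le2}\left|\frac{\psi_{s,s+L}(p)}L-\psi(p)\right|.$$

We check in the appendix that (E) holds almost surely when $(M_t,G_t)$ is a stationary ergodic sequence on a fixed state space, provided that $G_1$ has non-zero variance under $M_1(x,\cdot)$ with positive probability. This includes homogeneous models and filtering with stationary ergodic data. All statements are then conditional on the data.

For $\ell>0$ we define
$$\theta_a(\ell)=\max_{1\le p\le2}\ \frac2p\,\big(p-1-\ell\psi(p)\big),\qquad \theta_d(\ell)=\max_{1\le p\le2}\ \big(p-1-\ell\psi(p)\big).$$
A rule is called *$\ell$-admissible* if $R_T(\rho)\le T/(\ell\log N)$.

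**Theorem 2.3** *Assume (G), (M), (S) and (E). Fix $\ell>0$, and let $N\to\infty$ with $T/\log N\to\infty$. Then*
$$\inf_{\ell\text{-admissible rules}}\mathcal E_T=N^{-\theta_a(\ell)+o(1)},\qquad \inf_{\ell\text{-admissible schedules}}\mathcal E_T=N^{-\theta_d(\ell)+o(1)}.$$
*For each $0<\theta<\theta_a(\ell)$, the ESS rule with threshold $N^\theta$ is $\ell$-admissible for all large $N$.*

The following proposition, proved in the appendix, compares the two exponents.

**Proposition 2.4** *Under the same assumptions, $\psi$ is continuously differentiable and strictly convex. Set*
$$\ell_c=\frac1{2\psi'(2)-\psi(2)},\qquad \ell_\star=\frac1{\psi'(1)}.$$
*Then $0<\ell_c<\ell_\star<\infty$, and:*

1. *For $\ell\le\ell_c$, we have $\theta_a(\ell)=\theta_d(\ell)=1-\ell\psi(2)$.*
2. *For $\ell_c<\ell<\ell_\star$, we have $0<\theta_d(\ell)<\theta_a(\ell)\le2\theta_d(\ell)$. Moreover $\theta_a(\ell)/\theta_d(\ell)\to2$ as $\ell\uparrow\ell_\star$.*
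3. *For $\ell\ge\ell_\star$, both exponents are zero.*

The number $\psi'_{s,t}(1)=\mathbb E_s(D_{s,t}\log D_{s,t})$ is the relative entropy of the weighted path measure with respect to the free one. Thus $\psi'(1)$ is a relative entropy rate. The value $1-\ell\psi(2)$ is the exponent predicted by the limiting criterion of [5].

As an illustration of the formulae, take the quadratic shape $\psi(p)=\psi'(1)\,p(p-1)$ and put $x=\ell/\ell_\star$. Then $\theta_a=2(1-\sqrt x)^2$ on $[1/4,1]$ and $\theta_d=(1-x)^2/(4x)$ on $[1/3,1]$. Each equals $1-2x$ to the left of its interval.

The gain is also visible for convergence in probability.

**Theorem 2.5** *Assume (G), (M), (S) and (E). Fix $\ell,\theta>0$ and let $T=\lfloor N^\theta\rfloor$.*

1. *If $\theta<\theta_a(\ell)$, then $Z_T^N/Z_T\to1$ in probability for a sequence of $\ell$-admissible ESS rules. If $\theta>\theta_a(\ell)$, this fails for every sequence of $\ell$-admissible rules.*
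2. *If $\theta<\theta_d(\ell)$, the same convergence holds for a sequence of $\ell$-admissible schedules. If $\theta>\theta_d(\ell)$, it fails for every such sequence.*

**Remark 2.6** The lower bounds in Theorems 2.1 to 2.3 use nothing about the resampling mechanism. They remain valid if the competitor, at each of its resampling times, replaces the population by any $N$ positions with any positive normalized weights.

## 3 Analysis of the excursion weights

### 3.1 Concatenation

Since $\mathbb E_s(W_{s,t})=\prod_{s<k\le t}\eta_k(G_k)$, we have $D_{s,t}=D_{s,r}D_{r,t}$ and $q^{-1}\le D_{t-1,t}\le q$.

**Lemma 3.1** *For $s\le r\le t$,*
$$|\psi_{s,t}-\psi_{s,r}-\psi_{r,t}|\le\log(1/\delta),\qquad H_{r,t}\le\delta^{-1}H_{s,t}.$$

**Proof:** By the Markov property and (2.1), the $\mathbb P_s$-law of $(D_{s,r},D_{r,t})$ lies between $\delta$ and $\delta^{-1}$ times a product measure. Its factors are the $\mathbb P_s$-law of $D_{s,r}$ and the $\mathbb P_r$-law of $D_{r,t}$. This gives the first bound. The second follows from Jensen's inequality in the first factor, which has mean one. ∎

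### 3.2 Tilted excursions

For the rest of section 3 we fix $s<t$, drop these indices, and write $\mathbb E$ for $\mathbb E_s$. Let $\mathbb P^{(p)}$ be the probability measure proportional to $D^p\,\mathbb P_s$. The next lemma is proved in the appendix.

**Lemma 3.2** *For $0\le p\le2$ we have $cV\le\psi_{s,t}''(p)\le CV$. Moreover,*
$$\sup_y\mathbb P^{(p)}(y\le\log D\le y+1)\le\frac C{\sqrt{1+V}},\qquad \mathbb P^{(p)}\big(|\log D-\mathbb E^{(p)}\log D|\le C\big)\ge\frac c{\sqrt{1+V}}.$$

Since $\psi_{s,t}$ vanishes at $0$ and $1$, we have $\psi_{s,t}(p)=\frac12p(p-1)\psi_{s,t}''(\xi)$ for some $\xi\in[0,2]$. Hence
$$\sup_{[0,2]}|\psi_{s,t}|\le CV,\qquad \psi_{s,t}(1/2)\le-cV,\qquad \psi_{s,t}(p)\ge c(p-1)V\quad(1\le p\le2). \tag{3.1}$$

**Lemma 3.3** *Let $b>0$, $Y=bD$ and $m(p)=\mathbb E(Y^p)=b^pe^{\psi_{s,t}(p)}$. Then*
$$\mathbb E(Y^2\wedge1)\ge\frac c{\sqrt{1+V}}\min_{[0,2]}m, \tag{3.2}$$
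$$\frac c{\sqrt{1+V}}\min_{[1,2]}m\ \le\ H(b)\ \le\ 2\min_{[1,2]}m, \tag{3.3}$$
$$\mathbb E(Y;Y>1)\le\frac{C\,m(p)}{(p-1)\sqrt{1+V}}\qquad(1<p\le2). \tag{3.4}$$

**Proof:** Take $j\in\{0,1\}$ and let $p$ minimize $m$ on $[j,2]$. Put $\mu=\mathbb E^{(p)}\log Y=(\log m)'(p)$. The first order conditions give $(j-p)\mu\ge0$ and $(2-p)\mu\ge0$. So both $Y^{j-p}$ and $Y^{2-p}$ are at least $e^{-2C}$ on the event $|\log Y-\mu|\le C$. By Lemma 3.2,
$$\mathbb E(Y^j\wedge Y^2)=m(p)\,\mathbb E^{(p)}(Y^{j-p}\wedge Y^{2-p})\ge\frac{c\,m(p)}{\sqrt{1+V}}.$$
This proves (3.2) and the lower bound in (3.3). The upper bound holds because $\varphi(y)\le2y^p$ for $1\le p\le2$.

For (3.4), write $\mathbb E(Y;Y>1)=m(p)\,\mathbb E^{(p)}(Y^{1-p};Y>1)$ and split according to the integer part of $\log Y$. By Lemma 3.2, the last expectation is at most $C(1+V)^{-1/2}\sum_{k\ge0}e^{-(p-1)k}$. ∎

### 3.3 A key inequality

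The next estimate holds at every scale $b$. This is what allows us to treat arbitrary initial weights.

**Lemma 3.4** *Let $2\le K\le N$ and $0<\gamma\le1$, and suppose that $NH(\sqrt K/N)\ge\gamma$. Put $\lambda=1+V/\log K$. Then for every $b>0$, with $Y=bD$,*
$$\mathbb E(Y;Y\le1)\le\frac{C\sqrt{K\lambda}}\gamma\left(\mathbb E(Y^2\wedge1)+\frac1N\right).$$

**Proof:** Since $\mathbb E(Y)=b$, we may suppose that $b>\sqrt K/N$. As $H(b)/b$ is non-decreasing, we then have $b\le\sqrt K\,H(b)/\gamma$.

Let $p$ minimize $m$ on $[0,2]$. Put $\beta=c_1\lambda^{-1/2}$, with $c_1\in(0,1]$. Since $V/\lambda\le\log K$, Lemma 3.2 allows us to choose $c_1=c_1(q,\delta)$ so that
$$\tfrac12\beta^2\sup_{[0,2]}\psi_{s,t}''\le\tfrac14\log K.$$

Suppose first that $p\ge1+\beta$. By (3.2) and (3.4),
$$H(b)\le\mathbb E(Y^2\wedge1)+2\,\mathbb E(Y;Y>1)\le C\beta^{-1}\,\mathbb E(Y^2\wedge1).$$
The claim follows from the bound on $b$.

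Suppose now that $p<1+\beta$. If $p\le1$, then $\mathbb E(Y;Y\le1)\le m(p)$. If $p>1$, then $p$ is an interior minimum, and Taylor's formula for $\log m$ gives $\mathbb E(Y)=m(1)\le K^{1/4}m(p)$. In both cases (3.2) yields
$$\mathbb E(Y;Y\le1)\le CK^{1/4}\sqrt{1+V}\ \mathbb E(Y^2\wedge1).$$
We conclude with $1+V\le\lambda(1+\log K)\le C\lambda\sqrt K$. ∎

## 4 Concentration analysis of the effective sample size

### 4.1 Mean square error bounds

For a given rule, set $\iota_t=\mathbb E(1/\mathrm{ESS}(w_t))$. The upper bound below uses the standard telescoping argument of [4], as in [15].

**Proposition 4.1** *For every rule,*
$$c\max_{0\le t\le T}\iota_t\ \le\ \mathcal E_T\ \le\ C\max_{0\le t\le T}\iota_t.$$

**Proof:** Given the population at the end of step $t$, the variance of $\eta^N_{t+1}(A_{t+1})$ is at least $\delta(1-\delta)/\mathrm{ESS}(w_t)$. This proves the lower bound.

Let $\mathcal F_r$ be the history up to and including the decision at time $r$, before any resampling is carried out, with $\mathcal F_0$ trivial. Put $\mu_1=\eta_1$ and $\mu_r=\Psi_{r-1}(\eta^N_{r-1})M_r$ for $r\geq2$. Whichever decision was taken, the particles at time $r$ are independent given $\mathcal F_{r-1}$. For bounded $F$, the variable $\eta_r^N(F)$ has conditional mean $\mu_r(F)$ and conditional variance at most $\|F\|_\infty^2/\mathrm{ESS}(w_{r-1})$.

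Fix $t\le T+1$ and $f$ with $\mathrm{osc}(f)\le1$. Define
$$Q_rf(x)=\mathbb E\Big(f(X_t)\prod_{r\le k<t}G_k(X_k)\,\Big|\,X_r=x\Big),\qquad \Theta_r(\mu)=\frac{\mu(Q_rf)}{\mu(Q_r1)}.$$
Then
$$[\eta_t^N-\eta_t](f)=\sum_{r=1}^t\big(\Theta_r(\eta_r^N)-\Theta_r(\mu_r)\big).$$
We have $\sup Q_r1\le(q/\delta)\inf Q_r1$. The function $Q_rf/Q_r1$ is obtained by applying to $f$ a product of $t-r$ kernels of the form $M_k(x,dy)h(y)/M_kh(x)$. Each of these satisfies (M) with $\delta^2$ in place of $\delta$. So the oscillation of $Q_rf/Q_r1$ is at most $(1-\delta^2)^{t-r}$.

The $r$-th term of the sum is therefore bounded in absolute value by $|\eta_r^N(F_r)|$, where
$$F_r=\frac{Q_rf-\Theta_r(\mu_r)Q_r1}{\inf Q_r1},\qquad \mu_r(F_r)=0,\qquad\|F_r\|_\infty\le\frac q\delta(1-\delta^2)^{t-r}.$$
Minkowski's inequality gives the upper bound. ∎

Under $\rho_K$, with $K\le N$, we always have $\mathrm{ESS}(w_t)\ge K$. Thus $\mathcal E_T(\rho_K)\le C/K$.

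### 4.2 Free excursions from equal weights

A *free excursion* on $(s,t]$ consists of $N$ independent trajectories started at time $s$ from arbitrary given points. We write $D^i_{s,r}$ for their weights. Any algorithm can be coupled with a free excursion from its population at the end of step $s$, so that the two agree until its next resampling.

**Proposition 4.2** *Consider a free excursion on $(s,t]$ and put $\mathrm{ESS}_r=\mathrm{ESS}((D^i_{s,r})_i)$. For all $K\ge1$,*
$$\mathbb P\Big(\min_{s\le r\le t}\mathrm{ESS}_r<K\Big)\le CNH_{s,t}(\sqrt K/N),\qquad \max_{s\le r\le t}\mathbb E(1/\mathrm{ESS}_r)\le CNH_{s,t}(1/N).$$

**Proof:** Put $b=\sqrt K/N$ and $\gamma=NH_{s,t}(b)$. We may assume that $\gamma\le\delta^2/4$. Let $Y^i=bD^i_{s,t}$, and let $Y_r^i$ be its conditional expectation given the trajectories up to time $r$. By (2.1), the ratio $Y_r^i/(bD^i_{s,r})$ lies in $[\delta,\delta^{-1}]$. Hence $\mathrm{ESS}_r\ge\delta^4\,\mathrm{ESS}(Y_r)$.

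The sum $\sum_iY_r^i$ dominates the martingale with terminal value $\sum_iY^i1_{Y^i\le1}$. That martingale has mean at least $\delta\sqrt K-\gamma/\delta\ge\frac34\delta\sqrt K$ and terminal variance at most $\gamma/\delta$. By Doob's inequality,
$$\mathbb P\Big(\min_r\sum_iY_r^i<\tfrac12\delta\sqrt K\Big)\le C\gamma. \tag{4.1}$$

The process $\sum_i\varphi(Y_r^i)$ is a submartingale with terminal mean at most $\gamma/\delta$. So the probability that it ever exceeds $\delta^6/4$ is at most $C\gamma$. Outside these two events, $\sum_i(Y_r^i)^2\le\delta^6/4$, and hence $\mathrm{ESS}_r\ge K$, for all $r$.

For the second bound take $K=1$. Outside the event in (4.1),
$$1/\mathrm{ESS}_r\le1\wedge C\sum_i(Y_r^i)^2\le C\sum_i\varphi(Y_r^i),$$
and we take expectations. ∎

### 4.3 Free excursions from arbitrary weights

We now give the trajectories arbitrary initial weights $a_i>0$ and put $Y^i=a_iD^i_{s,t}$. Multiplying all the $a_i$ by a common factor does not change $\mathrm{ESS}(Y)$.

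**Proposition 4.3** *Let $2\le K\le N$ and $\gamma,\varepsilon\in(0,1]$, and suppose that $NH_{s,t}(\sqrt K/N)\ge\gamma$. Then*
$$\mathbb P(\mathrm{ESS}(Y)>K')\le\varepsilon,\qquad\text{where}\quad K'=\frac{CK}{\gamma^2\varepsilon^3}\left(1+\frac{V_{s,t}}{\log K}\right).$$
*Consequently, if $t\le T$, every rule satisfies*
$$\mathbb P(\text{no resampling in }(s,t])\le\varepsilon+\mathbb P(\mathrm{ESS}(w_t)\le K')\le\varepsilon+CK'\mathcal E_T. \tag{4.2}$$

**Proof:** Put $A=12/\varepsilon$. The first claim is trivial if $N\le A$. Otherwise we rescale the weights so that $\sum_i\mathbb E((Y^i)^2\wedge1)=A$. The sum $\sum_i((Y^i)^2\wedge1)$ has variance at most $A$. By Chebyshev's inequality, $\sum_i(Y^i)^2\ge A/2$ with probability at least $1-\varepsilon/3$.

Let $J$ be the number of indices with $Y^i>1$, and let $B=\sum_iY^i1_{Y^i\le1}$. Then $\mathbb E(J)\le A$. Summing Lemma 3.4 over $b=a_i$ and using (2.1), we get $\mathbb E(B)\le CA\sqrt{K\lambda}/\gamma$. By Markov's inequality, each of $J$ and $B$ is at most $3/\varepsilon$ times its bound, with probability at least $1-\varepsilon/3$.

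On the intersection of the three events, the Cauchy-Schwarz inequality gives
$$\sqrt{\mathrm{ESS}(Y)}\le\frac B{\sqrt{A/2}}+\sqrt J\le\frac{C\sqrt{K\lambda}}{\gamma\,\varepsilon^{3/2}}.$$

For (4.2), condition on the population at the end of step $s$ and use the coupling with a free excursion. Then apply Markov's inequality to $1/\mathrm{ESS}(w_t)$, together with Proposition 4.1. ∎

**Proposition 4.4** *For all initial positions and weights,*
$$\mathbb E(1/\mathrm{ESS}(Y))\ge\frac{c\,NH_{s,t}(1/N)}{\sqrt{1+V_{s,t}}}.$$

**Proof:** We drop the indices $s,t$. Rescale the weights so that the numbers $z_i=\mathbb E_s(a_iD\wedge1)$ sum to $\delta/2$. Then $\sum_j\mathbb E(Y^j\wedge1)\le1/2$. So for each $i$, the event $\sum_{j\ne i}Y^j<1$ has probability at least $1/2$, and it is independent of $Y^i$. Therefore
$$\mathbb E\Big(\frac1{\mathrm{ESS}(Y)}\Big)\ge\frac12\sum_i\mathbb E\Big(\frac{(Y^i)^2}{(1+Y^i)^2}\Big)\ge\frac\delta8\sum_i\mathbb E_s(a_i^2D^2\wedge1). \tag{4.3}$$

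Put $b_0=\delta/(4N)$. The indices with $z_i\ge b_0$ contribute at least $\delta/4$ to $\sum_iz_i$. Take such an index, and note that $a_i\ge z_i\geq b_0$. For $0\le p\le1$ we have $\mathbb E_s((a_iD)^p)\ge z_i$. For $1\le p\le2$, the monotonicity properties of $\varphi$ give
$$\mathbb E_s((a_iD)^p)\ge\frac{H(a_i)}2\ge\frac{z_iH(b_0)}{2b_0}\ge\frac\delta8\,z_i\,NH(1/N).$$
Since $NH(1/N)\le2$, the last bound holds for all $p\in[0,2]$. We apply (3.2) to these terms of (4.3) and sum. ∎

## 5 Optimality of the effective sample size rule

### 5.1 Proof of Theorem 2.1

Put $\varepsilon'=\varepsilon/6$ and $b=\sqrt K/N$. Let $\gamma\le1/(2q^2)$ be a small constant, chosen below. As in [5], we define deterministic times from a functional criterion:
$$t_0=0,\qquad t_{k+1}=\inf\{t>t_k:\ NH_{t_k,t}(b)>\gamma\}.$$
Let $n$ be the number of $k\ge1$ with $t_k\le T$. These times cut $(0,T]$ into $n$ *complete* intervals and a last, possibly empty, interval $(t_n,T]$. We have $D_{s,t}\le qD_{s,t-1}$ and $\varphi(qy)\le q^2\varphi(y)$. So every non-empty interval $(s,t]$ of this partition, except perhaps a complete interval of length one, satisfies
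$$NH_{s,t}(b)\le q^2\gamma. \tag{5.1}$$

*The ESS rule.* An interval of length one contains at most one resampling time. Suppose that $\rho_K$ resamples at a time $r<t$ in an interval $(s,t]$ satisfying (5.1). By Proposition 4.2 and Lemma 3.1, the conditional probability of a further resampling in $(r,t]$ is at most $C\gamma$. We choose $\gamma$ so that $C\gamma\le\varepsilon'$. The number of resampling times in the interval then has a geometric tail, and
$$R_T(\rho_K)\le\frac{n+1}{1-\varepsilon'}. \tag{5.2}$$

*The competing rule.* We first check that $V_{s,t}\le C\log N$ on every complete interval. This is clear for length one. Otherwise (5.1) gives $\mathbb E_s(D_{s,t};\,bD_{s,t}>1)\le H_{s,t}(b)/b\le1/2$. By (3.1),
$$\tfrac12\le\mathbb E_s(D_{s,t};\,D_{s,t}\le1/b)\le b^{-1/2}e^{\psi_{s,t}(1/2)}\le\sqrt N\,e^{-cV_{s,t}},$$
as required.

Proposition 4.3 therefore applies to each complete interval, with $\varepsilon'$ in place of $\varepsilon$ and
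$$K'\le\frac{CK}{\gamma^2\varepsilon'^3}\,\frac{\log N}{\log K}.$$
If $C_\varepsilon$ is large enough, (2.2) and (4.2) show that $\rho$ resamples in each complete interval with probability at least $1-2\varepsilon'$. Hence
$$R_T(\rho)\ge(1-2\varepsilon')\,n. \tag{5.3}$$
Since $(1-\varepsilon')(1-2\varepsilon')\ge1/(1+\varepsilon)$, the comparison follows from (5.2) and (5.3).

*The schedule.* Let $\sigma$ resample at $t_1,\dots,t_n$. By (5.3), $R_T(\sigma)\le(1+\varepsilon)R_T(\rho)$. On an interval satisfying (5.1),
$$NH_{s,t}(1/N)\le NH_{s,t}(b)/\sqrt K\le1/\sqrt K.$$
At resampling times we have $\iota_t=1/N$. Propositions 4.2 and 4.1 now give $\mathcal E_T(\sigma)\le C/\sqrt K$. ∎

### 5.2 Proof of Theorem 2.2

*The upper bound.* Let $\bar v\le1$ be a small constant. Cut $(0,T]$ by taking, alternately, a maximal (possibly empty) interval with $V\le\bar v$ and a single step. This produces at most $2(1+V_{0,T}/\bar v)$ intervals.

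Suppose that the rule resamples at time $s$ in an interval of the first kind, which ends at $t$. For $s\le r\le t$, (3.1) gives $\mathbb E_r((D_{r,t}-1)^2)\le C\bar v$. By (2.1), $|\mathbb E_{r,x}(D_{r,t})-1|\le C\sqrt{\bar v}$ for all $x$. We apply Doob's $\mathbb L_2$ inequality to the martingale $D_{s,r}\,\mathbb E_{r,X_r}(D_{r,t})-1$. For $\bar v$ small, this gives
$$\mathbb E_{s,x}\Big(\max_{s\le r\le t}(D_{s,r}-1)^2\Big)\le C\bar v.$$
Now $\mathrm{ESS}(y)\ge2\sum_iy^i-\sum_i(y^i)^2=N-\sum_i(y^i-1)^2$. By Markov's inequality, a further resampling in $(s,t]$ has conditional probability at most $2C\bar v$, which we make at most $1/2$. Each interval thus contains at most two resampling times on average.

*The lower bound.* Let $K\geq 2$ satisfy $N^{1/3}\le K\le N/2$, and put $v=C_1\log(N/K)$. The interval $(0,T]$ contains at least $V_{0,T}/(v+\log^2q)-1$ disjoint intervals with $v\le V\le v+\log^2q$. Choose $C_1=C_1(q,\delta)$ large. On each of these intervals, (3.1) gives, for $1\le p\le2$,
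$$N\Big(\frac{\sqrt K}N\Big)^pe^{\psi_{s,t}(p)}=(\sqrt K)^{2-p}\Big(\frac KN\Big)^{p-1}e^{\psi_{s,t}(p)}\ge(\sqrt K)^{2-p}e^{c(p-1)V}\ge\sqrt K\wedge e^{cV}.$$
Since $V\le C\log K$, (3.3) shows that $NH_{s,t}(\sqrt K/N)\ge c$. By (4.2) with $\varepsilon=1/4$, the probability of no resampling in such an interval is at most $1/4+C_2Kr/N$, with $C_2=C_2(q,\delta)\geq1$.

Take $K=N/(4C_2r)$, which lies in the required range for $N\ge C$. Each interval then contains a resampling time with probability at least $1/2$, and $v+\log^2q\le C\log r$. ∎

## 6 Asymptotic analysis

In this section we assume (E). The constants implicit in $O(\cdot)$ may depend on all the fixed parameters. The functions $\theta_a$ and $\theta_d$ are continuous and non-increasing, with values in $[0,1)$.

### 6.1 An approximation lemma

**Lemma 6.1** *Let $L\to\infty$ and $T/L\to\infty$. Then $(0,T]$ can be cut into at most $T/L+2$ intervals of length at most $L$, all but $o(T/L)$ of which are good. Here a good interval has the form $(s,s+L]$, with $\Delta_{s,L}=o(1)$ uniformly.*

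**Proof:** Fix an integer $k$. Lemma 3.1 and the bound $|\psi_{s,t}|\le2(t-s)\log q$ give
$$\Delta_{s,L}\le\frac kL\sum_{j<\lfloor L/k\rfloor}\Delta_{s+jk,k}+C\Big(\frac1k+\frac kL\Big).$$
Averaging over $s$, we obtain
$$\frac1T\sum_{s<T}\Delta_{s,L}\le\frac1T\sum_{s<T+L}\Delta_{s,k}+C\Big(\frac1k+\frac kL\Big).$$
Since $k$ is arbitrary, (E) shows that the left side tends to zero. So the sum of $\Delta_{s,L}$ over the $s<T$ in some residue class modulo $L$ is $o(T/L)$. We cut at the points of this class and apply Markov's inequality. ∎

We use the lemma with $L=\lceil\ell'\log N\rceil$, where $\ell'>0$ is fixed. On a good interval, $V=O(\log N)$. For fixed $\theta\in[0,1)$, (3.3) then gives
$$NH(N^{\theta/2-1})=N^{\kappa+o(1)},\qquad \kappa=\min_{1\le p\le2}\Big(\frac{p\theta}2-(p-1)+\ell'\psi(p)\Big). \tag{6.1}$$
The exponent $\kappa$ has the sign of $\theta-\theta_a(\ell')$. For $\theta=0$ it equals $-\theta_d(\ell')$.

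### 6.2 Proof of Theorem 2.3

When an exponent is zero, the corresponding upper bound holds for the schedule that never resamples, since $\mathcal E_T\le1$.

*Rules: upper bound.* Let $0<\theta<\theta_a(\ell)$, and choose $\ell'>\ell$ with $\theta<\theta_a(\ell')$. Consider the ESS rule with $K=N^\theta$. By (6.1), $NH(\sqrt K/N)\to0$ on good intervals. The argument for (5.2) shows that each of them contains at most $1+o(1)$ resampling times on average.

After $j$ steps from equal weights, the ESS is at least $Nq^{-j}$. Successive resampling times are therefore more than $(1-\theta)\log N/\log q$ apart, and every other interval contains $O(1)$ of them. Thus $R_T\le(1+o(1))T/L$. So the rule is $\ell$-admissible for large $N$, and its error is at most $CN^{-\theta}$.

*Rules: lower bound.* Let $\theta_a(\ell)<\theta<1$. Choose $\ell'<\ell$ with $\theta_a(\ell')<\theta$, and $0<\varepsilon<1-\ell'/\ell$. By (6.1), Proposition 4.3 applies to good intervals with $K=N^\theta$, $\gamma=1$ and $K'=O(N^\theta)$. An $\ell$-admissible rule must miss some good interval with probability at least $1-\ell'/\ell-o(1)$. By (4.2),
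$$1-\ell'/\ell-o(1)\le\varepsilon+O(N^\theta)\,\mathcal E_T.$$
So $N^\theta\mathcal E_T$ is bounded away from zero, uniformly over $\ell$-admissible rules.

*Schedules: upper bound.* Let $0<\theta<\theta_d(\ell)$, and choose $\ell'>\ell$ with $\theta<\theta_d(\ell')$. Resample at the end of each interval. In each interval that is not good, add $O(1)$ resampling times so that the gaps are at most $(1-\theta)\log N/\log q$. This schedule is $\ell$-admissible for large $N$. By Proposition 4.2 and (6.1), it satisfies $\max_{t\le T}\iota_t=O(N^{-\theta})$. Proposition 4.1 gives $\mathcal E_T=O(N^{-\theta})$.

*Schedules: lower bound.* Let $\ell'<\ell$. For large $N$, an $\ell$-admissible schedule has no resampling time in some good interval. Propositions 4.4 and 4.1, with (6.1), give $\mathcal E_T\ge N^{-\theta_d(\ell')-o(1)}$. We let $\ell'\uparrow\ell$. ∎

### 6.3 Normalizing constants: proof of Theorem 2.5

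Put $h_t(x)=\mathbb E_{t,x}(W_{t,T})$ and $g_t=G_th_t$. Let $u_t=\mathrm{Var}_{\eta_t}(\log g_t)\le C$, with $u_{T+1}=0$. We use $\mathcal F_t$ and $\mu_t$ from the proof of Proposition 4.1. The variables
$$U_0=1,\qquad U_t=Z^N_{t-1}\,\eta_t^N(g_t)/Z_T\quad(1\le t\le T)$$
satisfy $U_t/U_{t-1}=\eta^N_t(g_t)/\mu_t(g_t)\in[\delta/q,q/\delta]$. So they form a martingale, and $U_T=Z_T^N/Z_T$.

Given $\mathcal F_{t-1}$, the particles are independent and their laws dominate $\delta\eta_t$. The conditional variance of $U_t/U_{t-1}$ therefore lies between $cu_t/\mathrm{ESS}(w_{t-1})$ and $C/\mathrm{ESS}(w_{t-1})$. Let $\tau$ be the first $t\le T$ with $|U_t-1|>1/2$, and $\tau=\infty$ if there is none. The stopped martingale is bounded by $C$, and
$$c\sum_{t=1}^Tu_t\,\mathbb E\Big(\frac{1_{\tau\ge t}}{\mathrm{ESS}(w_{t-1})}\Big)\le\mathbb E\big((U_{\tau\wedge T}-1)^2\big)\le C\min\Big(1,\sum_{t<T}\iota_t\Big). \tag{6.2}$$

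*Convergence.* Choose $\theta'$ strictly between $\theta$ and the relevant exponent. Section 6.2 provides an $\ell$-admissible ESS rule, or schedule, with $\max_t\iota_t=O(N^{-\theta'})$. The right side of (6.2) tends to zero. Hence $\mathbb P(\tau\le T)\to0$ and $U_T\to1$ in probability.

*Failure of convergence.* Suppose that $\theta$ exceeds the relevant exponent and that $U_T\to1$ in probability. Since $U_T\geq0$ has mean one, the convergence holds in $\mathbb L_1$. Doob's inequality then gives $\mathbb P(\tau\le T)\to0$. Choose $\ell'<\ell$ and $\theta'<\theta\wedge1$ so that the relevant exponent at $\ell'$ is less than $\theta'$.

We first find, in each good interval, a time at which $u_t$ is not too small. We have $h_k=M_{k+1}(g_{k+1})$ and $M_{k+1}(x,\cdot)\le\delta^{-1}\eta_{k+1}$. Hence
$$\Big|\frac{h_k(x)}{\eta_{k+1}(g_{k+1})}-1\Big|\le\delta^{-1}\,\eta_{k+1}\Big(\Big|\frac{g_{k+1}}{\eta_{k+1}(g_{k+1})}-1\Big|\Big)\le C\sqrt{u_{k+1}}\qquad(k<T).$$
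Since $\log G_k=\log g_k-\log h_k$, it follows that $v_k\le2u_k+Cu_{k+1}$ for $k\le T$.

On a good interval $(s,s+L]$ we have $V\to\infty$, by (3.1) and $\psi(2)>0$. So for large $N$ it contains an index $t$ with $u_t\ge1/L$. Take the last one. Then $V_{t-1,s+L}\le C$, and Lemma 3.1 and (3.1) give $\psi_{s,t-1}=\psi_{s,s+L}+O(1)$. Thus (6.1) also holds for $(s,t-1]$. By (6.2), summing over the pairs $(s,t)$ so defined,
$$\sum_{(s,t)}\mathbb E\Big(\frac{1_{\tau\ge t}}{\mathrm{ESS}(w_{t-1})}\Big)\le CL. \tag{6.3}$$

For rules, apply the first inequality of (4.2) to $(s,t-1]$, with $K=N^{\theta'}$ and $0<\varepsilon<1-\ell'/\ell$. By (6.3) and Markov's inequality, the expected number of good intervals without resampling is at most
$$\big(\varepsilon+\mathbb P(\tau\le T)\big)\frac TL+O(LN^{\theta'})=(\varepsilon+o(1))\frac TL.$$
This contradicts $\ell$-admissibility.

For schedules, at least $(1-\ell'/\ell-o(1))T/L$ good intervals contain no resampling time. On each of them, Proposition 4.4 and (6.1) give, for large $N$,
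$$\mathbb E\Big(\frac{1_{\tau\ge t}}{\mathrm{ESS}(w_{t-1})}\Big)\ge\mathbb P(\tau>s)\,N^{-\theta'}-\mathbb P(s<\tau<t).$$
The last terms sum to at most one. So the left side of (6.3) is at least of order $N^{\theta-\theta'}/\log N$, which is a contradiction. ∎

## Appendix

### Proof of Lemma 3.2

Under $\mathbb P^{(p)}$, the sequence $(X_k)_{s<k\le t}$ is a Markov chain. Its transitions are proportional to $M_k(x,dy)\,G_k(y)^p\,\mathbb E_{k,y}(W_{k,t}^p)$. By (G) and (M), these transitions and the initial law have densities in $[\alpha,\alpha^{-1}]$ with respect to the corresponding $\eta_k$, where $\alpha=\delta^2/q^2$. All moments below are taken under $\mathbb P^{(p)}$. Note that $\psi_{s,t}''(p)=\mathrm{Var}(\log D)$.

Put $f_k=\log G_k-\eta_k(\log G_k)$. Applying one transition to $f_k$ gives a function bounded by $\alpha^{-1}\sqrt{v_k}$. Each further transition contracts oscillations by $1-\alpha$. Hence $\mathrm{Var}(f_k(X_k))\le v_k/\alpha$ and, for $j<k$,
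$$|\mathrm{Cov}(f_j(X_j),f_k(X_k))|\le2\alpha^{-2}(1-\alpha)^{k-j-1}\sqrt{v_jv_k}.$$
Summing gives $\mathrm{Var}(\log D)\le CV$.

We next condition on alternate coordinates, a device familiar from local limit theorems for Gibbs fields [7]. Let $I$ be the set of even indices or the set of odd indices in $(s,t]$, chosen so that $\sum_{k\in I}v_k\ge V/2$. Given the other coordinates, the $X_k$, $k\in I$, are independent, with densities in $[\alpha^4,\alpha^{-4}]$ with respect to $\eta_k$. Let $\mu$ and $\sigma^2$ be the conditional mean and variance of $\log D$. Then $\alpha^4V/2\le\sigma^2\le\alpha^{-4}V$. In particular $\mathrm{Var}(\log D)\ge cV$.

If $V$ is bounded by a constant, the first probability estimate is trivial and the second follows from Chebyshev's inequality. So we may assume that $V$ is large.

We use the Berry-Esseen theorem [9, XVI.5] in the following form. Consider a sum of independent centered variables, each bounded by $\log q$, with total variance $\sigma^2$. Its distribution function differs from that of $\mathcal N(0,\sigma^2)$ by at most $6\log q/\sigma$. Applied conditionally, this bounds the probability of any unit interval by $C/\sigma$, which is the first estimate.

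Since $\mathrm{Var}(\mu)\le CV$, the event $|\mu-\mathbb E^{(p)}\log D|\le C\sigma$ has probability at least $1/2$. On this event, for $B\le\sigma$, the law $\mathcal N(\mu,\sigma^2)$ gives mass at least $cB/\sigma$ to the interval of radius $B$ around $\mathbb E^{(p)}\log D$. Fix $B$ with $cB\ge12\log q+1$. Then $B\le\sigma$, because $V$ is large, and the conditional probability of that interval is at least $1/\sigma$. This gives the second estimate. ∎

### Proof of Proposition 2.4

By (E), $\psi$ is a uniform limit of functions $\psi_{s,s+L}/L$. Along such a sequence, $V_{s,s+L}/L$ is bounded above. By (3.1) and $\psi(2)>0$, it is also eventually bounded away from zero. Lemma 3.2 then places the second derivatives between two positive constants. So $\psi$ is continuously differentiable and strictly convex, with $\psi(0)=\psi(1)=0$.

The function $I(p)=p\psi'(p)-\psi(p)$ is therefore strictly increasing on $[1,2]$, with $I(1)=\psi'(1)>0$. This gives $0<\ell_c<\ell_\star<\infty$. Put $f(p)=p-1-\ell\psi(p)$ and $g(p)=2f(p)/p$, so that
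$$g'(p)=2p^{-2}\,(1-\ell I(p)).$$
Since $f(1)=0$, we always have $0\le\theta_d\le\theta_a\le2\theta_d$.

If $\ell\le\ell_c$, then $g$ is increasing, and $\theta_a=g(2)=f(2)\le\theta_d$. If $\ell\ge\ell_\star$, then $g$ is decreasing, and $\theta_a=0$.

Let $\ell_c<\ell<\ell_\star$. Then $f'(1)>0$, so $\theta_d=f(p_\star)>0$ for some $p_\star>1$. If $p_\star<2$, then $\theta_a\ge g(p_\star)>\theta_d$. If $p_\star=2$, then $g'(2)<0$ gives $\theta_a>g(2)=\theta_d$. Finally, strict convexity forces $p_\star\to1$ as $\ell\uparrow\ell_\star$, and $\theta_a/\theta_d\ge2/p_\star$. ∎

### Verification of condition (E)

Let $(M_t,G_t)$ be stationary and ergodic, and satisfy (G) and (M). Fix a state $x_0$ and normalize the potentials so that $G_t(x_0)=1$. Put $\chi_{s,t}(p)=\log\mathbb E_{s,x_0}(W_{s,t}^p)$.

By (M), the stationary array $\chi_{s,t}(p)+\log(1/\delta)$ is subadditive. Kingman's subadditive ergodic theorem shows that the bounded variables $\chi_{0,L}(p)/L$ converge in $\mathbb L_1$ to a constant $\chi(p)$. They are $(\log q)$-Lipschitz in $p$, so the supremum of the difference over $[0,2]$ also tends to zero in $\mathbb L_1$.

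By (2.1), $\psi_{s,t}(p)=\chi_{s,t}(p)-p\chi_{s,t}(1)+O(1)$. Birkhoff's theorem, applied for each $L$, now gives the limit in (E) almost surely, with $\psi(p)=\chi(p)-p\chi(1)$.

Finally, $v_k\ge\delta\,\mathrm{Var}_{M_k(x_0,\cdot)}(\log G_k)$. If the last variance has positive mean, Birkhoff's theorem and (3.1) give $\psi(2)>0$. ∎

## References

[1] G. BEN AROUS, L. BOGACHEV & S. MOLCHANOV (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields*, **132**, 579–612.

[2] A. BESKOS, D. CRISAN & A. JASRA (2014). On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.*, **24**, 1396–1445.

[3] S. CHATTERJEE & P. DIACONIS (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, **28**, 1099–1135.

[4] P. DEL MORAL (2004). *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, New York.

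[5] P. DEL MORAL, A. DOUCET & A. JASRA (2008). On adaptive resampling procedures for sequential Monte Carlo methods. INRIA research report, inria-00332436. Published as: On adaptive resampling strategies for sequential Monte Carlo methods, *Bernoulli*, **18** (2012), 252–278.

[6] B. DERRIDA (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, **24**, 2613–2626.

[7] R. L. DOBRUSHIN & B. TIROZZI (1977). The central limit theorem and the problem of equivalence of ensembles. *Comm. Math. Phys.*, **54**, 173–192.

[8] R. DOUC & É. MOULINES (2008). Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Ann. Statist.*, **36**, 2344–2376.

[9] W. FELLER (1971). *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd edition. Wiley, New York.

[10] P. HITCZENKO & S. MONTGOMERY-SMITH (2001). Measuring the magnitude of sums of independent random variables. *Ann. Probab.*, **29**, 447–466.

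[11] J. H. HUGGINS & D. M. ROY (2019). Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli*, **25**, 584–622.

[12] J. S. LIU & R. CHEN (1995). Blind deconvolution via sequential imputations. *J. Amer. Statist. Assoc.*, **90**, 567–576.

[13] M. B. PARIZI, E. TELATAR & N. MERHAV (2017). Exact random coding secrecy exponents for the wiretap channel. *IEEE Trans. Inform. Theory*, **63**, 509–531.

[14] S. SYED, A. BOUCHARD-CÔTÉ, K. CHERN & A. DOUCET (2024). Optimised annealed sequential Monte Carlo samplers. arXiv:2408.12057.

[15] N. WHITELEY, A. LEE & K. HEINE (2016). On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli*, **22**, 494–529.

[16] S. YAGLI & P. CUFF (2019). Exact exponent for soft covering. *IEEE Trans. Inform. Theory*, **65**, 6234–6262.
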